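# How Many Auxiliary Variables Does Contrastive Learning Need? A Memory–Batch–Variance Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposable contrastive learning (DeCL) removes minibatch gradient bias by attaching an auxiliary variable to each of the $n$ data points. We ask how much of this state is necessary when the estimator may combine it with a minibatch in any way. The answer depends on variance. If only bias matters, one auxiliary variable of $3\log_2 n$ bits serves the whole dataset: with it, a batch of size $O(\log^2 n+\log(1/\varepsilon))$ gives bias $\varepsilon$ at every temperature and in every dimension. If the variance must be polynomial in $n$, then at low temperature $\Omega(n)$ bits are necessary, even for constant bias and even with batches of size $n^{0.99}$. In that regime, DeCL's memory is optimal up to the number of bits per variable. Any estimator whose memory and batch size are both at most $n^{0.99}$ has either constant bias or variance $n^{\Omega(\log n/\log\log n)}$. The lower bounds rest on a determinant inequality showing that a short state cannot help low-degree real polynomials on many independent instances, however large their coefficients.

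## 1 Introduction

The contrastive loss compares each data point with all the others through a normalizing sum. Replacing this sum by its minibatch version biases the gradient. One remedy is a very large batch. Chen et al. [1] proposed another: their method, DeCL, introduces a Gamma variable for each data point, and conditionally on these variables the loss is a sum over pairs. SogCLR [2] and EMC² [3] also keep one item of state per data point. AmorLIP [4] and NeuCLIP [5] replace the per-sample table with a small network.

How many auxiliary variables does such a decomposition need? Counting the bits needed to describe the normalizers does not settle this, because the estimator need not recover them from its state. It also sees fresh negatives, and it only has to be correct in expectation. One might therefore expect a smooth exchange, in which a batch of size $B$ divides the required memory by a power of $B$.

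We show that the exchange takes a different form. Our contributions are:

- **One auxiliary variable removes the bias.** We replace DeCL's $n$ variables with one frozen random seed and a polylogarithmic batch (Theorem 1). Without any state, the batch must be polynomially large.
- **Polynomial variance requires linear memory.** At low temperature, for every fixed $\gamma>0$, an estimator with batch size at most $n^{1-\gamma}$, small constant bias and polynomial variance needs $\Omega(n)$ bits (Theorem 2 and Corollary 3). We assume nothing about the form of the estimator or of its state.
- **The costs of the seed construction are of the right kind.** With at most $n^{1-\gamma}$ bits, the least possible batch size lies between $\log n/\log\log n$ and $\log^2 n$, up to constants. If the batch size is also at most $n^{1-\gamma}$, the least possible variance is superpolynomial and at most quasi-polynomial.

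## 2 Decomposing with Few Auxiliary Variables

### 2.1 Setup & the Cost of a Decomposition

A *dataset* is a list $z=(z_1,\dots,z_n)$ of unit embeddings in $\mathbb R^D$. For a temperature $\tau>0$, define

$$s_{ik}=e^{(\langle z_i,z_k\rangle-1)/\tau},\qquad Z_i=\sum_{k=1}^n s_{ik}\in[1,n],\qquad \mathcal L(z)=\sum_{i=1}^n\ln Z_i .$$

This is the non-decomposable part of the contrastive loss, with $s_{ii}=1$ standing for the positive score in the denominator. The gradient of $\mathcal L$ in $z_i$ along the sphere, multiplied by $\sqrt\tau$, is

$$g_i=\sum_{k=1}^n\Big(\frac1{Z_i}+\frac1{Z_k}\Big)v_{ik},\qquad v_{ik}=\frac{s_{ik}}{\sqrt\tau}\big(z_k-\langle z_i,z_k\rangle z_i\big). \tag{1}$$

Writing $t=(1-\langle z_i,z_k\rangle)/\tau$, we have $\|v_{ik}\|\le\sqrt{2t}\,e^{-t}\le1$. Encoder gradients are obtained by back-propagating the vectors $g_i$.

**Definition.** A *decomposition with memory $M$ and batch size $B$* consists of a state map $z\mapsto U(z)$ taking at most $2^M$ values and an estimator

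$$\hat g_i=\hat g\big(U(z);\ i,z_i;\ k_1,z_{k_1},\dots,k_B,z_{k_B}\big)\in\mathbb R^D ,$$

where $k_1,\dots,k_B$ are independent and uniform on $[n]=\{1,\dots,n\}$. It has *bias at most $\varepsilon$* and *variance at most $V$* if, for every dataset,

$$\frac1n\sum_i\|\mathbb E\hat g_i-g_i\|^2\le\varepsilon^2,\qquad \frac1n\sum_i\mathbb E\|\hat g_i-\mathbb E\hat g_i\|^2\le V .$$

The state may depend on the entire dataset, at any computational cost. It can be a table of normalizers, a queue of embeddings, or the weights of a predictor, stored at finite precision. As in [1, Corollary 2], bias is measured conditionally on the state. Fresh randomness inside $\hat g$ can be averaged out, which preserves the bias and does not increase the variance.

**The DeCL Baseline** Up to scaling, DeCL draws $u_i\sim\mathsf{Gamma}(1,Z_i)$, which has mean $1/Z_i$. Store this mean as a number $\bar u_i\in[0,1]$ with error at most $\varepsilon/(2n)$, and output $n(\bar u_i+\bar u_{k_1})v_{ik_1}$. This gives bias at most $\varepsilon$ with

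$$B=1,\qquad M=O\big(n\log(n/\varepsilon)\big),\qquad V\le4n^2 .$$

### 2.2 Decomposition with a Single Auxiliary Variable

#### 2.2.1 The Overall Algorithm

A batch of size $B$ gives an unbiased estimate of any polynomial of degree $B$ in sums over the dataset. A short geometric series approximates $1/Z_i$ once $Z_i$ is known within a constant factor. It remains to find the scale of $Z_i$ with a polynomial.

We use a seed to round the similarities to integers at each dyadic scale. At the right scale their sum is a small integer. A low-degree polynomial can then vanish *exactly* at that integer and cancel all the terms in which the geometric series diverges.

---

**Algorithm 1** Seeded decomposition (parameters are given in Appendix A)

1. Freeze a seed $w$, shared by all data points.
2. Let $\tilde u_i$ be the polynomial (3), which selects the scale of $Z_i$ and applies the geometric series. Its value is never computed or stored.
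3. For an anchor $i$, draw $k_1,\dots,k_B$.
4. From $k_1,\dots,k_{B-1}$, form unbiased estimates $\hat u_i$ and $\hat u_{k_B}$ of $\tilde u_i$ and $\tilde u_{k_B}$.
5. Return $\hat g_i=n(\hat u_i+\hat u_{k_B})\,v_{ik_B}$.

---

#### 2.2.2 Bias Guarantee

**Theorem 1.** *For all $n\ge2$, $D\ge1$, $\tau>0$ and $\varepsilon\in(0,1)$, there is a decomposition with*

$$M\le3\log_2 n,\qquad B=O\big(\log^2n+\log(1/\varepsilon)\big),\qquad V\le n^{O(B)},$$

*such that $\|\mathbb E\hat g_i-g_i\|\le\varepsilon$ for every dataset and every $i$. The implied constants are absolute.*

The state is an index into a fixed list of seeds that does not depend on the data. One can avoid the list by storing an explicit seed of $O(\log^2n)$ bits. For any given dataset, at least half of the explicit seeds work.

### 2.3 Lower Bounds on Memory

Algorithm 1 has very large variance. The next result shows that this cannot be repaired.

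**Theorem 2.** *There are absolute constants $\varepsilon_0>0$, $C\ge1$ and $n_0$ with the following property. Let $n_0\le n\le e^{0.9/\tau}$ and $D\ge C\ln n$. Consider any decomposition with memory $M$, batch size $B$, bias at most $\varepsilon_0$ and variance at most $V$. Let $d\ge2$ be an integer with $6(d^2+1)^2\le n$.*

*(a) If $B\le d$, then $M\ge n\,d^{-Cd}$, whatever the variance.*

*(b) If $L\ge4$ is an integer and $V\le\varepsilon_0^2(L/4)^{d+1}$, then $M+BL\log_2n\ge n\,d^{-Cd}$.*

**Corollary 3.** *Fix $\gamma\in(0,1)$ and $K\ge1$. There is $c=c(\gamma,K)>0$ such that, for all sufficiently large $n$, every decomposition as in Theorem 2 satisfies:*

1. *If $B\le n^{1-\gamma}$ and $V\le n^K$, then $M\ge cn$.*
2. *If $M\le n^{1-\gamma}$, then $B\ge c\ln n/\ln\ln n$.*
3. *If $M\le n^{1-\gamma}$ and $B\le n^{1-\gamma}$, then $V\ge n^{c\ln n/\ln\ln n}$.*
4. *If $M=0$, then $B\ge cn^{1/4}$.*

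Part 1 matches the DeCL baseline up to its word length. Part 4 shows why the seed must be frozen. Redrawing it with every batch gives a stateless estimator, and the bad seeds then spoil the expectation.

**Trading the Batch for Memory** The mean of an estimator is a polynomial of degree $B$ in indicators of the embeddings. We add $BL$ sampled embeddings to the state and expand this polynomial around them. Truncating at degree $d$ costs at most $(4/L)^{d+1}V$ in mean square (Lemma 7). Under the hypotheses of Corollary 3(1), this reduces the degree to a constant at the price of $o(n)$ bits.

**Short States Preserve Orthogonality** On suitable datasets, each gradient correlates with a function orthogonal to all low-degree polynomials. Conditioning on the state can destroy this orthogonality, and large coefficients can amplify a tiny defect. Lemma 4 controls the effect with no bound on the coefficients. If many correlations were large, column operations would force a nonzero integer determinant to have absolute value below one.

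## 3 Related Work

**Auxiliary State in Contrastive Learning** The closest works are DeCL [1] and SogCLR [2], which maintain per-sample normalizer estimates, and EMC² [3], which maintains per-sample Markov chains. AmorLIP [4] and NeuCLIP [5] learn compact normalizer predictors. Corollary 3 implies that small bias for such predictors, relative to the full loss and at polynomial variance, requires structure in the embeddings. We know of no earlier bias guarantee with polylogarithmic state and batch size, and of no earlier lower bound that allows arbitrary state together with an arbitrary estimator.

**Statistical and Space Lower Bounds** Song and Ermon [6] prove exponential variance for particular mutual-information estimators. Space lower bounds for attention [7, 8] concern sketches that must answer a query accurately on their own. Our estimators also sample the data and need only have an accurate mean, and Theorem 1 shows that this changes the answer. Multi-observation elicitation [9] studies a related exchange between the number of observations and the dimension of a report.

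**Polynomial Methods** The scale selector in Theorem 1 adapts the probabilistic polynomials for OR of Beigel, Reingold and Spielman [10] and Tarui [11]; see also [12]. The short list of seeds is Newman's argument [13]. The witness in Lemma 5 is a variant of Špalek's dual polynomial [14]. Lemma 4 combines Smolensky's degree-lowering idea [15] with a determinant comparison of the kind used for transfinite diameter [16]. Sherstov [17] proves direct product theorems for polynomial approximation, whereas we need a statement for polynomials that are controlled only on one fiber of the state map. Lemma 7 is a von Mises-type expansion, analyzed through the Hoeffding decomposition [18].

## 4 Conclusion

Gradient bias alone forces neither large batches nor per-sample auxiliary variables, since one seed and a polylogarithmic batch remove it. The need for these resources comes from controlling bias and variance together. At low temperature and polynomial variance, every batch size up to $n^{1-\gamma}$ requires linear memory.

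**Limitations** The results concern worst-case embedding gradients at a single step, with uniformly sampled batches. They are not lower bounds on the convergence of training. The lower bounds assume $n\le e^{0.9/\tau}$, and their constants are not tuned to practical sizes. Algorithm 1 is not a practical method, and we report no experiments. We have not closed the gap between $\log n/\log\log n$ and $\log^2n$ for the least batch size with small memory.

# A Proof of Theorem 1

We use the following inequality from [19]. If $t\ge4$ is even and $X$ is a sum of $t$-wise independent $[0,1]$-valued random variables, then for $a>0$,

$$\Pr\big(|X-\mathbb EX|\ge a\big)\le8\Big(\frac{t\,\mathbb EX+t^2}{a^2}\Big)^{t/2}. \tag{2}$$

Set $H=\lceil\log_2n\rceil$. Let $t$ be the least even integer with $2^t\ge16n(H+1)$. Put $r=128t$ and $T=\lceil16\ln(2n/\varepsilon)\rceil$.

**Seeds** Round the similarities up to $\tilde s_{ik}=2^{-H}\lceil2^Hs_{ik}\rceil$, and let $\tilde Z_i=\sum_k\tilde s_{ik}$. Then $1\le\tilde Z_i\le n$ and $\tilde Z_i/2\le Z_i\le\tilde Z_i$.

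A seed is a polynomial of degree less than $t$ over the field with $4^H$ elements, so it has $2Ht=O(\log^2n)$ bits. Evaluate it at $n$ fixed distinct points, and identify the field with the multiples of $4^{-H}$ in $[0,1)$. For a uniform seed, this gives $t$-wise independent uniform values $w_1,\dots,w_n$. For $0\le\ell\le H$, define

$$N_{i\ell}=\sum_k\big\lfloor2^{-\ell}r\tilde s_{ik}+w_k\big\rfloor,\qquad \mu_{i\ell}=2^{-\ell}r\tilde Z_i .$$

Since $2^{-\ell}r\tilde s_{ik}$ is a multiple of $4^{-H}$, we have $\mathbb EN_{i\ell}=\mu_{i\ell}$.

Call the seed *good* if $|N_{i\ell}-\mu_{i\ell}|\le\frac14\max(\mu_{i\ell},r)$ for all $i$ and $\ell$. Each $N_{i\ell}$ is a constant plus a sum of $t$-wise independent Bernoulli variables of total mean at most $\mu_{i\ell}$. By (2), each condition fails with probability at most $8(32t/r)^{t/2}=8\cdot2^{-t}$. So at least half of the seeds are good.

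Goodness depends on the dataset only through the matrix $(\tilde s_{ik})$, which has at most $2^{Hn^2}$ possible values. Draw $Hn^2+1\le n^3$ independent seeds. By a union bound, with probability at least $1/2$ the list contains a good seed for every dataset. Fix such a list, and let $U(z)$ be the index of its first good seed. Then $M\le3\log_2n$.

**Selecting the Scale** Fix a good seed and an index $i$. Since $\mu_{i0}\ge r$, we have $N_{i0}\ge3r/4$. Let $\ell^*$ be the largest $\ell$ with $N_{i\ell}\ge r/2$.

Goodness gives $\mu_{i\ell^*}\ge r/4$. It also gives $\mu_{i\ell^*}<2r$. Indeed, if $\ell^*=H$ then $\mu_{i\ell^*}\le r$, and otherwise $N_{i,\ell^*+1}<r/2$ forces $\mu_{i,\ell^*+1}<r$. Consequently

$$N_{i\ell^*}\le3r,\qquad \tfrac1{16}\le2^{-\ell^*-1}Z_i<1 .$$

Let $\Phi$ be the polynomial of degree at most $3r$ that equals $1$ on the integers in $[0,r/2)$ and $0$ on the integers in $[r/2,3r]$. Define

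$$\tilde u_i=\sum_{\ell=0}^H\Big[\big(1-\Phi(N_{i\ell})\big)\prod_{\ell'=\ell+1}^H\Phi(N_{i\ell'})\Big]\;2^{-\ell-1}\sum_{h=0}^{T-1}\big(1-2^{-\ell-1}Z_i\big)^h. \tag{3}$$

For $\ell>\ell^*$, the first factor in the bracket vanishes. For $\ell<\ell^*$, the factor $\Phi(N_{i\ell^*})$ vanishes. For $\ell=\ell^*$, the bracket equals one. Summing the geometric series gives

$$|\tilde u_i-1/Z_i|\le(15/16)^T\le\varepsilon/(2n). \tag{4}$$

**The Estimator** Expression (3) is a polynomial of degree at most $J=3r(H+1)+T$ in the sums $Z_i,N_{i0},\dots,N_{iH}$. The $k$-th summand of each sum is determined by $(w,k,z_i,z_k)$. Expand (3) into monomials, and replace the $b$-th factor of each monomial by $n$ times its $k_b$-th summand. By independence, the resulting $\hat u_i$ has mean $\tilde u_i$.

Take $B=J+1$. Since $k_B$ is independent of $k_1,\dots,k_J$, Algorithm 1 satisfies

$$\mathbb E\hat g_i=\sum_k(\tilde u_i+\tilde u_k)v_{ik}.$$

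By (1) and (4), this is within $\varepsilon$ of $g_i$.

Finally, Lagrange interpolation bounds the sum of the absolute coefficients of $\Phi$ by $(3r+1)^{3r+1}$. The corresponding sum for each geometric series is at most $2^T$. Each substituted factor is at most $n(r+1)$. Hence $\|\hat g_i\|\le n^{O(B)}$, which bounds the variance. ∎

# B Orthogonality in the Presence of a Short State

For functions on a finite set $\Sigma$, we use the inner product $\langle f,h\rangle=\sum_{y\in\Sigma}f(y)h(y)$ and its norm.

**Lemma 4.** *Let $\Sigma\subseteq\{0,1\}^q$ have $Q\ge2$ elements. Let $\Psi:\Sigma\to\mathbb R$ be orthogonal to every polynomial of degree at most $d$. Let $U$ be a map on $\Sigma^m$ with at most $2^M$ values. For each value $u$ and each $j\in[m]$, let $G_{u,j}$ be a real polynomial of total degree at most $d$ in all $mq$ bits. If $Y$ is uniform on $\Sigma^m$ and $G_j=G_{U(Y),j}(Y)$, then*

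$$\frac1m\sum_{j=1}^m\mathbb E\big[2\Psi(Y_j)G_j-\|\Psi\|^2G_j^2\big]\le Q^2\sqrt{M/m}.$$

*Proof.* **Step 1: two bases for one block.** Choose monomials $p_1,\dots,p_Q$ that form a basis of $\mathbb R^\Sigma$, greedily in order of degree. Call their degrees $d_1\le\dots\le d_Q$. On $\Sigma$, a polynomial of degree at most $t$ lies in the span of the $p_i$ with $d_i\le t$.

Let $\mathbb L_i=\mathbb Z^\Sigma\cap\operatorname{span}(p_1,\dots,p_i)$, with $\mathbb L_0=\{0\}$. Each quotient $\mathbb L_i/\mathbb L_{i-1}$ is finitely generated, torsion-free and of rank one. So there are integer vectors $h_1,\dots,h_Q$ such that $h_1,\dots,h_i$ is a basis of $\mathbb L_i$ for every $i$.

Gram–Schmidt gives an orthonormal basis $\varphi_1,\dots,\varphi_Q$ and numbers $\rho_i>0$ with

$$\rho_i\varphi_i-h_i\in\operatorname{span}(h_1,\dots,h_{i-1}).$$

The product $\rho_1\cdots\rho_i$ is the covolume of $\mathbb L_i$. It is at least $1$, because its square is a positive integer. It is at most $Q^{i/2}$, because $\mathbb L_i$ contains the independent $0/1$ vectors $p_1,\dots,p_i$. It equals $1$ when $i=Q$. Therefore

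$$\sum_{i=1}^Q\ln\rho_i=0,\qquad|\ln\rho_i|\le\Gamma:=\tfrac12Q\ln Q. \tag{5}$$

Write $\Psi=\sum_ic_i\varphi_i$. Each $\varphi_i$ is represented by a polynomial of degree at most $d_i$, so $c_i=0$ whenever $d_i\le d$.

**Step 2: lowering degrees.** For $\alpha\in[Q]^m$, set

$$h_\alpha(y)=\prod_jh_{\alpha_j}(y_j),\quad\varphi_\alpha(y)=\prod_j\varphi_{\alpha_j}(y_j),\quad\rho_\alpha=\prod_j\rho_{\alpha_j},\quad\deg\alpha=\sum_jd_{\alpha_j}.$$

Order the indices $\alpha$ by degree, breaking ties lexicographically. Let $W_\alpha$ be the span of the $h_\beta$ with $\beta$ preceding $\alpha$. We need two facts.

- $\rho_\alpha\varphi_\alpha-h_\alpha\in W_\alpha$. Its expansion involves only indices $\beta\ne\alpha$ with $\beta_j\le\alpha_j$ for all $j$, and these precede $\alpha$.
- Every polynomial of total degree less than $\deg\alpha$ restricts to an element of $W_\alpha$. To see this, expand each of its monomials block by block.

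Fix a nonempty fiber $\mathcal A=U^{-1}(u)$, and define

$$\tilde\varphi_\alpha(y)=\prod_j\big(\varphi_{\alpha_j}(y_j)-c_{\alpha_j}G_{u,j}(y)\big).$$

Since $c_{\alpha_j}\ne0$ implies $d_{\alpha_j}>d$, the difference $\tilde\varphi_\alpha-\varphi_\alpha$ is represented by a polynomial of total degree less than $\deg\alpha$. The two facts give

$$\rho_\alpha\tilde\varphi_\alpha-h_\alpha\in W_\alpha. \tag{6}$$

**Step 3: an integer determinant.** Let $\Lambda$ be the set of $\alpha$ for which $h_\alpha|_{\mathcal A}\notin W_\alpha|_{\mathcal A}$. The restrictions $h_\alpha|_{\mathcal A}$ with $\alpha\in\Lambda$ form a basis of $\mathbb R^{\mathcal A}$. Thus $|\Lambda|=|\mathcal A|$, and the determinant of $(h_\alpha(y))_{y\in\mathcal A,\,\alpha\in\Lambda}$ is a nonzero integer.

The space $W_\alpha|_{\mathcal A}$ is spanned by the columns that precede $\alpha$. By (6), replacing every column $h_\alpha$ with $\rho_\alpha\tilde\varphi_\alpha$ leaves the determinant unchanged. Factor out the $\rho_\alpha$, and apply Hadamard's inequality to the rows:

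$$1\le\prod_{\alpha\in\Lambda}\rho_\alpha^2\ \prod_{y\in\mathcal A}\ \sum_{\alpha\in\Lambda}\tilde\varphi_\alpha(y)^2 .$$

Extend each inner sum to all $\alpha\in[Q]^m$. The matrix $(\varphi_i(y))$ is orthogonal, so $\sum_i\varphi_i(y_j)^2=1$. The extended sum therefore equals

$$\prod_j\big(1-2\Psi(y_j)G_{u,j}(y)+\|\Psi\|^2G_{u,j}(y)^2\big).$$

Taking logarithms and using $\ln(1+x)\le x$ yields

$$\mathbb E_{y\in\mathcal A}\sum_j\big[2\Psi(y_j)G_{u,j}(y)-\|\Psi\|^2G_{u,j}(y)^2\big]\le2\,\mathbb E_{\alpha\in\Lambda}\ln\rho_\alpha, \tag{7}$$

where both averages are uniform.

**Step 4: averaging over fibers.** For $\alpha$ uniform on $[Q]^m$, (5) shows that $\ln\rho_\alpha$ is a sum of $m$ independent centered variables in $[-\Gamma,\Gamma]$. For $\theta>0$, Jensen's inequality and Hoeffding's lemma give

$$\exp\big(\theta\,\mathbb E_{\alpha\in\Lambda}\ln\rho_\alpha\big)\le\frac{Q^m}{|\mathcal A|}\,e^{\theta^2\Gamma^2m/2}.$$

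Optimizing over $\theta$ bounds the right side of (7) by $2\Gamma\sqrt{2m\ln(Q^m/|\mathcal A|)}$.

Now average over the fibers with weights $|\mathcal A|/Q^m$. The average of $\ln(Q^m/|\mathcal A|)$ is the entropy of $U(Y)$, which is at most $M\ln2$. Concavity of the square root and the bound $2\Gamma\sqrt{2\ln2}\le Q^2$ finish the proof. ∎

# C Proof of Theorem 2

Fix $d$ as in the theorem, and set

$$q=d^2,\qquad X=\{2,3\}\cup\{0,1,4,\dots,d^2\},\qquad\kappa=e^{-1},\qquad F(x)=\frac{\kappa x}{1+\kappa x}+\frac{\kappa x}{\kappa+x}.$$

Also define

$$m=\Big\lfloor\frac n{2(q+1)}\Big\rfloor,\qquad n_x=\Big\lfloor\frac n{6(1+x)^2}\Big\rfloor\ \ (x\in X),\qquad N=m+\sum_{x\in X}n_x .$$

Since $n\ge6(q+1)^2$ and $\sum_{x\in X}(1+x)^{-1}<3$, we have

$$m\ge\frac n{4(q+1)},\qquad n_x\ge\frac n{12(1+x)^2},\qquad N+mq+\sum_{x\in X}xn_x\le n. \tag{8}$$

## C.1 The Hard Datasets

Fix a unit vector $\nu$. For $D\ge C\ln n$, there are unit vectors $a_0,\dots,a_N$ orthogonal to $\nu$ with $|\langle a_j,a_l\rangle|\le1/20$ for $j\ne l$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Define the unit vectors

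$$b_j=(1-\tau)a_j+\sqrt{2\tau-\tau^2}\,\nu .$$

A *cluster dataset* has $z_j=a_j$ for $j\le N$, and $z_k\in\{a_0,b_1,\dots,b_N\}$ for $k>N$. Let $x_j$ be the number of copies of $b_j$.

The similarity of $a_j$ and $b_j$ is $\kappa$. Two of these vectors with different subscripts have inner product at most $1/20+2\tau$. Such pairs therefore contribute at most

$$ne^{2-0.95/\tau}\le\eta:=e^2n^{-1/18}$$

to any normalizer. So $Z_j-(1+\kappa x_j)\in[0,\eta]$, and $Z_k-(\kappa+x_j)\in[0,\eta]$ whenever $z_k=b_j$.

Let $\nu'=\nu/\sqrt{2-\tau}$, which has norm at most one. For $j\le N$, the number $\langle v_{jk},\nu'\rangle$ equals $s_{jk}$ if $z_k$ is one of the $b_l$, and is zero otherwise. In (1), the copies of $b_j$ contribute $F(x_j)$ to $\langle g_j,\nu'\rangle$, with error at most $2\eta$. All other points contribute at most $2\eta$. Hence

$$|\langle g_j,\nu'\rangle-F(x_j)|\le4\eta\qquad(j\le N). \tag{9}$$

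## C.2 A Witness with Small Support

Write $|y|$ for Hamming weight.

**Lemma 5.** *There are an absolute constant $C_1\ge1$, a set $\Sigma\subseteq\{y\in\{0,1\}^q:|y|\in X\}$ with $2\le|\Sigma|\le d^{4d}$, and a function $\Psi:\Sigma\to\mathbb R$ orthogonal to all polynomials of degree at most $d$, such that*

$$\sum_y\Psi(y)F(|y|)\le-\tfrac1{10},\qquad\sum_y|\Psi(y)|(1+|y|)\le C_1 .$$

*Proof.* Let $P=\prod_{x\in X\setminus\{0\}}x=6(d!)^2$, and let $\psi(x)=P/\prod_{x'\in X\setminus\{x\}}(x'-x)$. Partial fractions give

$$S(a):=\sum_{x\in X}\frac{\psi(x)}{a+x}=\frac P{\prod_{x\in X}(a+x)} .$$

Since $|X|=d+3$, expanding at $a=\infty$ shows that $\sum_x\psi(x)x^t=0$ for $0\le t\le d$.

For $a>0$ we have $S(a)\ge e^{-3a}/a$, because $\sum_{x\in X\setminus\{0\}}1/x<3$. Since

$$F(x)=1+\kappa-\frac{\kappa^{-1}}{\kappa^{-1}+x}-\frac{\kappa^2}{\kappa+x},$$

it follows that $\sum_x\psi(x)F(x)\le-\kappa^2S(\kappa)\le-\kappa e^{-3\kappa}<-1/10$.

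Next, $\psi(0)=1$, and for $1\le l\le d$,

$$|\psi(l^2)|=\frac{(d!)^2}{(d-l)!\,(d+l)!}\cdot\frac{12}{|(l^2-2)(l^2-3)|}\le\frac{12}{|(l^2-2)(l^2-3)|}.$$

For $x\in\{2,3\}$ we have $|\psi(x)|=(6/x)\prod_{l=1}^d|1-x/l^2|^{-1}$. This is bounded uniformly in $d$, because $\prod_l|1-x/l^2|$ has no zero factor and converges to a positive limit. Thus $\sum_x|\psi(x)|(1+x)\le C_1$ for an absolute constant $C_1\ge1$.

Now impose three conditions on a function $\Psi$ on $\{y:|y|\in X\}$:

- It is orthogonal to every multilinear monomial of degree at most $d$.
- For each $x\in X$, it satisfies $\sum_{|y|=x}\Psi(y)=\psi(x)$.
- Each value $\Psi(y)$ is zero or has the sign of $\psi(|y|)$.

The function $\psi(|y|)/\binom q{|y|}$ meets these conditions. Indeed, a multilinear monomial of degree $t$ has average $\binom xt/\binom qt$ on the strings of weight $x$, and this is a polynomial of degree $t$ in $x$.

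The first two conditions consist of at most $(q+1)^d+d+3\le d^{4d}$ linear equations. By Carathéodory's theorem for cones, some solution has at most that many nonzero values. Let $\Sigma$ be its support, which meets every weight in $X$. The last two conditions transfer both inequalities from $\psi$ to $\Psi$. ∎

## C.3 Local Predictors Need Long States

A function on cluster datasets is *$d$-local* if it is a sum of functions that each depend on at most $d$ of the entries $z_{N+1},\dots,z_n$. Put $\varepsilon_1=1/(80C_1)$.

**Lemma 6.** *Let $\xi$ be a random variable with finite range, independent of the dataset. For each $\xi$, let $U_\xi$ be a state map with at most $2^{M'}$ values, and let $G_{\xi,u,j}$ be $d$-local functions. Suppose that every cluster dataset satisfies*

$$\mathbb E_\xi\ \frac1n\sum_{j=1}^N\big(G_{\xi,U_\xi(z),j}(z)-F(x_j)\big)^2\le\varepsilon_1^2. \tag{10}$$

*Then $M'\ge n\,d^{-Cd}$ for an absolute constant $C$.*

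*Proof.* We hide $m$ clusters of variable size among clusters of fixed sizes. For $y\in(\{0,1\}^q)^m$, define disjoint sets $S_1(y),\dots,S_N(y)\subseteq\{N+1,\dots,n\}$ as follows.

- For $j\le m$, reserve a block of $q$ positions. Let $S_j(y)$ be the subset of that block indicated by $y_j$.
- For $j>m$, let $S_j(y)$ be a fixed set outside these blocks. Exactly $n_x$ of these sets have size $x$, for each $x\in X$.

There is enough room by (8).

Let $\pi$ and $\sigma$ be independent uniform permutations of $[N]$ and $\{N+1,\dots,n\}$. Define the cluster dataset $z=z(y,\pi,\sigma)$ by placing $b_{\pi(j)}$ at the positions $\sigma(S_j(y))$, and $a_0$ at the remaining positions above $N$. Write

$$G_j=G_{\xi,U_\xi(z),\pi(j)}(z).$$

Fix $y$, and suppose $|S_j(y)|=|S_{j'}(y)|$. Precompose $\pi$ with the transposition of $j$ and $j'$. Precompose $\sigma$ with an involution that exchanges $S_j(y)$ and $S_{j'}(y)$ and fixes every other position. This preserves both the law of $(\pi,\sigma)$ and the dataset. Hence $(z,\pi(j))$ and $(z,\pi(j'))$ have the same law.

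If $j\le m$ and $|y_j|=x\in X$, compare $j$ with the $n_x$ fixed sets of size $x$. Then (10) and (8) give

$$\mathbb E_{\xi,\pi,\sigma}\big(G_j-F(x)\big)^2\le\frac{n\varepsilon_1^2}{n_x}\le16\varepsilon_1^2(1+x)^2. \tag{11}$$

Take $\Sigma$ and $\Psi$ from Lemma 5, and let $Q=|\Sigma|$. Let $y=Y$ be uniform on $\Sigma^m$, independently of $(\xi,\pi,\sigma)$. By (11) and $0\le F\le2$, every $j\le m$ satisfies

$$\mathbb E[\Psi(Y_j)G_j]\le\frac{-1/10+4\varepsilon_1C_1}{Q}=-\frac1{20Q},\qquad\mathbb EG_j^2\le\big(2+4\varepsilon_1(1+q)\big)^2\le q^2 .$$

For fixed $(\xi,\pi,\sigma)$, each entry of $z$ depends on at most one bit of $y$. Every $d$-local function is then a polynomial of degree at most $d$ in $y$. Apply Lemma 4 to $-\lambda\Psi$, where $\lambda=1/(20QC_1^2q^2)$, and average over $(\xi,\pi,\sigma)$. Since $\|\Psi\|\le C_1$, we obtain

$$Q^2\sqrt{M'/m}\ \ge\ \frac\lambda{10Q}-\lambda^2C_1^2q^2=\frac1{400\,C_1^2q^2Q^2}.$$

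The claim follows from $Q\le d^{4d}$, $q=d^2$ and $m\ge n/(4(q+1))$. ∎

## C.4 Trading the Batch for Memory

Let $\xi$ consist of $B$ lists, each containing $L\ge4$ indices, all independent and uniform on $[n]$. For a function on $[n]^B$, let $P_b$ average its $b$-th argument over $[n]$. Let $\hat P_b$ average that argument over the $b$-th list, and put $\Delta_b=P_b-\hat P_b$. Operators on different arguments commute. A set as a subscript denotes the product over that set.

**Lemma 7.** *For $f:[n]^B\to\mathbb R$, let $\hat f=\sum_{S\subseteq[B],\,|S|\le d}\Delta_S\hat P_{S^c}f$. Then*

$$\mathbb E_\xi(\hat f-\mathbb Ef)^2\le(4/L)^{d+1}\operatorname{Var}f,$$

*where the mean and variance of $f$ are taken under the uniform distribution.*

*Proof.* The Hoeffding components $f_R=\prod_{b\in R}(I-P_b)\,P_{R^c}f$ have mean zero in each argument $b\in R$. They satisfy $\sum_{R\ne\emptyset}\mathbb Ef_R^2=\operatorname{Var}f$. Since $\Delta_b=-\hat P_b(I-P_b)$, we also have

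$$\Delta_RP_{R^c}f=(-1)^{|R|}\hat P_Rf_R .$$

Substitute $\hat P_b=P_b-\Delta_b$ into the definition of $\hat f$. For $R\ne\emptyset$, the coefficient of $\Delta_RP_{R^c}f$ is

$$\sum_{t=0}^d(-1)^{|R|-t}\binom{|R|}t=(-1)^{|R|+d}\binom{|R|-1}d .$$

This vanishes when $|R|\le d$. Therefore

$$\hat f-\mathbb Ef=(-1)^d\sum_{|R|>d}\binom{|R|-1}d\hat P_Rf_R .$$

The quantity $\hat P_Rf_R$ is an average of $L^{|R|}$ terms, one for each choice of a position in each list indexed by $R$. Any two distinct terms, for the same or different $R$, are uncorrelated. This is because some list position is used by exactly one of them, and averaging over its entry gives zero. It follows that

$$\mathbb E_\xi(\hat f-\mathbb Ef)^2=\sum_{|R|>d}\binom{|R|-1}d^2L^{-|R|}\,\mathbb Ef_R^2 .$$

Each coefficient is at most $(4/L)^{|R|}\le(4/L)^{d+1}$. ∎

## C.5 Completing the Proof

Set $\varepsilon_0=\varepsilon_1/3$. Choose $n_0$ so that $\tau<1$ and $4\eta\le\varepsilon_0$ whenever $n_0\le n\le e^{0.9/\tau}$. For a cluster dataset $z$, a state $u$ and $j\le N$, define

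$$f_{z,u,j}(k_1,\dots,k_B)=\big\langle\hat g(u;\ j,a_j;\ k_1,z_{k_1},\dots,k_B,z_{k_B}),\ \nu'\big\rangle .$$

**Part (a)** If $B\le d$, then $G_{u,j}(z)=\mathbb Ef_{z,u,j}$ is $d$-local for each fixed $u$. By the bias assumption and (9), the square root of the left side of (10) is at most $\varepsilon_0+4\eta\le\varepsilon_1$. Lemma 6 applies with $M'=M$ and constant $\xi$.

**Part (b)** Draw the lists $\xi$ of Section C.4. Let $U_\xi(z)$ consist of $U(z)$ together with the entries of $z$ at the listed indices. Each entry has at most $N+1\le n$ possible values, so we may take $M'=M+BL\log_2n$.

Use the predictor $\hat f_{z,u,j}$, reading $u$ and all listed entries from this enlarged state. Expanding each $\Delta_S$ writes the predictor as a linear combination of values of $f_{z,u,j}$ with at most $d$ arguments outside the lists. For fixed $\xi$ and fixed enlarged state, it is therefore $d$-local.

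At $u=U(z)$, Lemma 7 gives

$$\mathbb E_\xi\ \frac1n\sum_{j=1}^N\big(\hat f_{z,u,j}-\mathbb Ef_{z,u,j}\big)^2\le(4/L)^{d+1}V\le\varepsilon_0^2 .$$

By the triangle inequality, the square root of the left side of (10) is at most $2\varepsilon_0+4\eta\le\varepsilon_1$. Lemma 6 now gives the result. ∎

# D Proof of Corollary 3

Let $L=4\lceil n^{\gamma/2}\rceil$. If $B\le n^{1-\gamma}$, then $BL\log_2n\le n^{1-\gamma/3}$ for large $n$.

For part 1, take $d=\lceil2K/\gamma\rceil$. Then $\varepsilon_0^2(L/4)^{d+1}\ge\varepsilon_0^2n^{K+\gamma/2}\ge V$ for large $n$. Theorem 2(b) gives $M\ge n\,d^{-Cd}-n^{1-\gamma/3}\ge cn$.

For parts 2 and 3, take $d=\lfloor\gamma\ln n/(4C\ln\ln n)\rfloor$. For large $n$,

$$n\,d^{-Cd}\ge n^{1-\gamma/4}>n^{1-\gamma}+n^{1-\gamma/3}.$$

So $M\le n^{1-\gamma}$ forces $B>d$, by Theorem 2(a). If also $B\le n^{1-\gamma}$, then Theorem 2(b) forces $V>\varepsilon_0^2n^{\gamma(d+1)/2}$.

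For part 4, let $d$ be the largest integer with $6(d^2+1)^2\le n$. The bound in Theorem 2(a) is strictly positive, so $M=0$ forces $B>d\ge cn^{1/4}$. ∎
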